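# Three Collaborating Autoencoders Avoid the Slowdown of Small-Loss Selection, and Two Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder trained on contaminated data can be protected by keeping only the fraction $\beta$ of samples with the smallest loss. These samples carry little gradient, so collaborative methods let two networks train on each other's selections. We determine what this exchange achieves for linear autoencoders trained by online SGD on $d$-dimensional Gaussian codes. One autoencoder needs order $d\beta^{-2}\log(1/\delta)$ updates to reduce its error by a factor $\delta$. A pair needs the same order, because it obeys a conservation law. Any $M\ge3$ autoencoders escape this law once the normalized step size exceeds $M/(M-1)$. They then attain the rate of plain SGD on clean data, however small $\beta$ is. For small $\beta$ we find the exact anomaly ratio up to which this is possible from random initialization: 46.6% for three autoencoders, 55.8% for four, and 69.1% in the limit. The gap between two and three persists for every isotropic log-concave code distribution.

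## 1 Introduction

Unsupervised anomaly detectors must learn what is normal from data that already contain anomalies. A common defense is to train only on the samples that the current model reconstructs best. Since the anomaly ratio is rarely known, a cautious user keeps only a small fraction of the data. The model then sees mostly what it already knows, and learning slows down.

Robust collaborative autoencoders (RCA; Anonymous) address this by exchanging the selected samples between two networks, following co-teaching (Han et al., 2018). The theorems of that paper concern a single network, so they do not explain the exchange. It also leaves the case of more than two autoencoders to future work. We study both questions in a linear model and find that the decisive change occurs between two networks and three.

Our contributions are the following. First, a pair improves the convergence rate of each network by at most a factor of four, leaving it of order $\beta^2$ (Theorem 1). Second, three or more autoencoders remove the dependence on $\beta$ and recover the clean model exactly (Theorem 2). Third, we find the sharp step-size threshold and the sharp anomaly ratio for each number of autoencoders (Theorem 3). Finally, the separation extends to all isotropic log-concave data (Theorem 4).

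## 2 Related Work

Small-loss selection by one learner has been analyzed by Shen & Sanghavi (2019) and Shah et al. (2020), and for linear systems by Haddock et al. (2022) and Steinerberger (2023). Shah et al. point out that selection slows convergence, and Haddock et al. (2026) report that lowest-loss selection stalls in experiments.

Han et al. (2018) leave the theory of co-teaching open. Yu et al. (2019) observe that its two networks drift to consensus. Sun et al. (2020) find empirical gains from more networks, and attribute them to diversified gradients and purer selection. Tri-training (Zhou & Li, 2005) uses three learners to vote on labels. Our mechanism involves no voting. To our knowledge, no earlier theorem shows that exchanging small-loss samples changes the order of the convergence rate.

The closest idea is due to Metzler et al. (2000), who study perceptrons trained on each other's outputs. They find a conserved quantity and an angle between the networks that grows with the learning rate. Their mutual-learning model has no ground truth, sample selection or contamination. The high-dimensional limit used in Theorem 3 follows Saad & Solla (1995).

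## 3 Methodology

An observation is $(z,y)\in\mathbb R^d\times\mathbb R^m$. Autoencoder $a\in\{1,\dots,M\}$ encodes it as $z$ and decodes it as $(z,W_az)$.

**Assumption 1 (Contamination)** *We have $y=W^*z+\xi$, where $\xi$ is independent of $z$ and otherwise arbitrary. The observation is an anomaly if $\xi\ne0$, which has probability $\epsilon<1$.*

**Assumption 2 (Gaussian Codes)** *$z\sim N(0,I_d)$.* This is relaxed in Section 3.4.

Write $E_a=W_a-W^*$, or $e_a$ when $m=1$. The reconstruction loss is $|r_a|^2$, where $r_a=E_az-\xi$. The selection rate satisfies $0<\beta<1$ and $\beta\le1-\epsilon$.

**Algorithm 1: Collaborative training.** Repeat:

1. Choose a uniformly random ordered pair $a\ne b$. If $M=1$, take $a=b$.
2. Let $\tau_b$ be the $\beta$-quantile of $|r_b|$. Draw a fresh observation conditioned on $|r_b|\le\tau_b$.
3. Update $W_a\leftarrow W_a-(\eta/d)\,r_az^\top$.

Let $Q_n=\sum_a\|E_a\|_F^2$ after $n$ updates, and put $t=n/(Md)$. A *rate* is an exponent of decay of $Q_n$ in $t$. Plain SGD on clean data has rate $\eta(2-\eta)+O(1/d)$. Each update costs $1/\beta$ draws on average, whatever $M$ is. If $Q_n\to0$, the anomaly score tends to $|\xi|^2$, so its AUC tends to one.

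For $m=1$ and clean data, the same process describes a tied autoencoder $x\mapsto x-uu^\top x$ whose unit vector $u$ is trained by projected SGD. To see this, write $x=(z,0)$ and $u\propto(e,1)$.

### 3.1 One or Two Autoencoders

When $M=2$, an update on a normal sample changes $\langle E_1,E_2\rangle$ by $-(\eta/d)\,r_1\cdot r_2$. This vanishes if the selecting network reconstructs the sample exactly. Since $Q\ge2|\langle E_1,E_2\rangle|$, strict selection nearly conserves a lower bound on the error.

Let $g\sim N(0,1)$ and $\gamma_\beta=\mathbb E[g^2\mid |g|\le h]$, where $\mathbb P(|g|\le h)=\beta$.

**Theorem 1** *Let $m=1$, $\epsilon=0$ and $d\ge12$. The step sizes $\eta_n$ may depend on the entire past. Then $\gamma_\beta\le\beta^2$, and:*

*(a) If $M=1$, then $\mathbb E\log Q_n\ge\log Q_0-\gamma_\beta n/(d-3)$.*

*(b) Let $M=2$ and $0\le\eta_n\le2d/(d+2)$. Let $c_0\ne0$ and $\rho_0$ be the inner product and cosine of the initial errors. Then $\mathbb EQ_n\ge2|c_0|e^{-4\gamma_\beta t}$. For $\delta\in(0,1)$, with probability at least $1-16/(d\rho_0^2\delta^2)$,*

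$$Q_n\ge\delta|c_0|\qquad\text{for all }t\le\frac{\log(1/\delta)}{4\gamma_\beta}.$$

**Remark 1** The range in (b) is the full mean-square stability range of plain SGD. Independent centered initializations give $c_0\approx|W^*|^2$. The data are clean, so selection alone causes the slowdown.

### 3.2 Three or More Autoencoders

Put $\eta_M=M/(M-1)$. A sample fitted by $b$ pulls $a$ toward $b$. Given numbers $y_1,\dots,y_M$, the move $y_a\leftarrow y_a-\eta(y_a-y_b)$ changes $\sum_i(y_i-\bar y)^2$ by

$$\eta(\eta/\eta_M-1)(y_a-y_b)^2$$

on average over the two orders of the pair. This suggests that consensus is unstable when $\eta>\eta_M$, while SGD itself needs $\eta<2$. The two conditions are compatible exactly when $M\ge3$.

Assume that the $Mm$ rows of the initial errors are linearly independent. Let the columns of $U_a$ be an orthonormal basis of the row space of $E_a$. Let $R$ be the block matrix with $R_{ab}=U_a^\top U_b$. Then $\det R\in(0,1]$ measures the diversity of the errors. Define

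$$\lambda=\frac{M(2-\eta)}{2(\eta-\eta_M)},\qquad \ell(\sigma)=\frac{1}{1-\epsilon}\Big(\mathbb E\big[1_{\xi\ne0}\min(1,\sigma/|\xi|^2)\big]\Big)^{1/2}.$$

Note that $\ell(\sigma)\le\sqrt\epsilon/(1-\epsilon)$, and that $\ell(\sigma)\to0$ as $\sigma\to0$.

**Theorem 2** *Fix $M\ge3$, $m\ge1$ and $\eta\in(\eta_M,2)$. There are $C,d_0$, depending only on $M,m,\eta$, such that the following holds for $d\ge d_0$ and every $\beta$. Put $\bar Q=e\,Q_0(\det R_0)^{-\lambda}$ and suppose that*

$$\mu:=\eta(2-\eta)-C\ell(\bar Q)-Cd^{-1/4}>0.$$

*Then with probability at least $1-Cd^{-1/4}$, we have $Q_n\le\bar Qe^{-\mu t}$ for all $n$, and*

$$\limsup_{n\to\infty}\frac{\log Q_n}{t}\le-\eta(2-\eta)+Cd^{-1/4}.\tag{1}$$

**Remark 2** If $\epsilon$ is below a constant, the theorem applies to every linearly independent initialization. For any $\epsilon<1$, it applies once $\bar Q$ is small. No constant depends on $\beta$, so overestimating the anomaly ratio does not weaken the bound on the number of updates.

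### 3.3 Sharp Thresholds

Let $m=1$ and $|W^*|=1$. Initialize the decoders independently from $N(0,s_0I/d)$, where $s_0>0$. For $M\ge2$ put $\theta=(M-2)/(M-1)$, so that $\eta_M=2-\theta$. Let $\nu_\epsilon$ be the solution of

$$(1-\epsilon)\nu=2\epsilon\,e^{-1-\nu/2}.$$

It increases with $\epsilon$ and equals $\theta$ at

$$\epsilon_M=\frac{\theta e^{1+\theta/2}}{2+\theta e^{1+\theta/2}}.$$

**Theorem 3** *Fix $M\ge2$, $\eta\in(0,2)$, $\beta$, $s_0$ and the law of $\xi$. As $d\to\infty$, $Q_n/M$ converges in probability to a function $q(t)$, uniformly on bounded time intervals.*

*(a) Let $M\ge3$ and $\bar\epsilon<\epsilon_M$, and take $\eta$ in the nonempty range*

$$\frac{2\theta\nu_{\bar\epsilon}}{\theta+\nu_{\bar\epsilon}}<2-\eta<\theta.$$

*There are $\beta_0,\kappa>0$ depending only on $M,\eta,\bar\epsilon$, and $A$ depending also on $s_0$, with the following property. For all $\beta\le\beta_0$ and all anomaly laws with $\epsilon\le\bar\epsilon$, we have $q(t)\le Ae^{-\kappa t}$, and (1) holds with probability tending to one.*

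*(b) If $\eta<\eta_M$, $\epsilon=0$, and $s_0,\beta$ are small enough, then $\liminf_{t\to\infty}t^{-1}\log q(t)\ge-C\beta^2$, where $C=C(M,\eta)$.*

*(c) If $\eta\ge\eta_M$ and $\epsilon>\epsilon_M$, there is an anomaly law of ratio $\epsilon$ such that, for all small $\beta$, $q(t)\ge1$ for all $t$.*

*(d) If $M=2$ and $\beta<1-\epsilon$, then $q(t)\ge e^{-2\eta h_0^2t}$ for every anomaly law, where $\mathbb P(|g|\le h_0)=\beta/(1-\epsilon)$.*

**Remark 3** Suppose we want one step size whose rate stays bounded below as $\beta\to0$, for every initialization scale and every anomaly law of ratio at most $\bar\epsilon$. It exists if $\bar\epsilon<\epsilon_M$, and it does not exist if $\bar\epsilon>\epsilon_M$. Each additional autoencoder strictly raises this threshold.

### 3.4 Beyond Gaussian Data

**Theorem 4** *Let $m=1$, let $z$ be isotropic and log-concave, and let $1/d\le\beta\le1/2$. Fix $M$ and $\eta\in(0,2)$. There are positive $C,\kappa,\epsilon_0,d_0$, depending only on $M,\eta$, such that for $d\ge d_0$:*

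*(a) If $M=2$ and $\epsilon=0$, then $c_n=e_1\cdot e_2$ satisfies $\mathbb E|c_n-c_0|\le C\beta\sqrt t\,Q_0$.*

*(b) If $M\ge3$, $\eta>\eta_M$, $\epsilon\le\epsilon_0$ and the initial errors are linearly independent, then $\limsup t^{-1}\log Q_n\le-\kappa$ almost surely.*

**Remark 4** When $|c_0|$ is comparable to $Q_0$, the pair again needs time of order $\beta^{-2}$ to bring $Q_n$ below $|c_0|$.

All proofs are in the Appendix.

## 4 Numerical Comparison

The following values come from the formulas, not from simulations. On clean Gaussian data with $m=1$ and $d\to\infty$, the best constant step size gives rate $\gamma_\beta$ for one autoencoder. For two it gives $4\gamma_\beta(1-\gamma_\beta)$, provided $\gamma_\beta\le1/2$ (Appendix A.3). For three, Theorem 2 guarantees any rate below $3/4$.

| $\beta$ | $M=1$ | $M=2$ | $M=3$ |
|---|---|---|---|
| 0.50 | 0.143 | 0.489 | 0.75 |
| 0.25 | 0.033 | 0.129 | 0.75 |
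| 0.10 | 0.005 | 0.021 | 0.75 |

Dividing by $M$ compares total work. On that measure, three autoencoders are level with two at $\beta=0.5$ and about 24 times faster at $\beta=0.1$. The thresholds of Theorem 3 are:

| $M$ | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|
| $\epsilon_M$ | 0 | 0.466 | 0.558 | 0.597 | 0.691 |

## 5 Conclusion

In the linear model, exchanging samples removes the slowdown of small-loss selection, provided there are at least three networks and the step size is large enough. Our comparisons hold the selection rate fixed. They claim no advantage over a single learner that knows $\epsilon$ and tunes $\beta$ to it.

The analysis assumes noiseless normal data, anomalies independent of the code, exact quantiles and one fresh sample per update. Deep networks, dropout and the simultaneous mini-batch updates of RCA remain open.

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.

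Anonymous. Unsupervised anomaly detection by robust collaborative autoencoders. Manuscript.

C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.

R. Darling and J. Norris. Differential equation approximations for Markov chains. *Probab. Surveys*, 2008.

O. Guédon and E. Milman. Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *GAFA*, 2011.

J. Haddock, D. Needell, E. Rebrova, and W. Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. *SIAM J. Matrix Anal. Appl.*, 2022.

J. Haddock, A. Ma, and E. Rebrova. Quantile-based loss filtering for outlier-robust stochastic gradient descent. arXiv:2609.13040, 2026.

B. Han et al. Co-teaching: Robust training of deep neural networks with extremely noisy labels. *NeurIPS*, 2018.

A. Kim and R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.*, 2016.

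L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

R. Metzler, W. Kinzel, and I. Kanter. Interacting neural networks. *Phys. Rev. E*, 2000.

D. Saad and S. Solla. On-line learning in soft committee machines. *Phys. Rev. E*, 1995.

D. Schuhmacher, A. Hüsler, and L. Dümbgen. Multivariate log-concave distributions as a nearly parametric model. *Stat. Risk Model.*, 2011.

V. Shah, X. Wu, and S. Sanghavi. Choosing the sample with lowest loss makes SGD robust. *AISTATS*, 2020.

Y. Shen and S. Sanghavi. Learning with bad training data via iterative trimmed loss minimization. *ICML*, 2019.

S. Steinerberger. Quantile-based random Kaczmarz for corrupted linear systems of equations. *Inf. Inference*, 2023.

M. Sun, J. Xing, B. Chen, and J. Zhou. Robust collaborative learning with noisy labels. arXiv:2012.13670, 2020.

X. Yu et al. How does disagreement help generalization against label corruption? *ICML*, 2019.

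Z.-H. Zhou and M. Li. Tri-training: Exploiting unlabeled data using three classifiers. *IEEE TKDE*, 2005.

## A Appendix

Write $\alpha=\eta/d$. A superscript $+$ denotes the value after one update, and $\Delta$ denotes the increment. One-step expectations are conditional on the past.

### A.1 Proof of Theorem 1

Write $\gamma=\gamma_\beta$. The quantile function $h(\cdot)$ of $|g|$ is convex with $h(0)=0$. Hence $\gamma=\int_0^1h(\beta u)^2du\le\beta^2\int_0^1h(u)^2du=\beta^2$.

A code selected by $b$ has the form $z=g\,e_b/|e_b|+z_\perp$. Here $g$ is truncated, and $z_\perp$ is an independent standard Gaussian in $e_b^\perp$. We have $\mathbb Eg^2=\gamma$, and integration by parts gives $\mathbb Eg^4\le3\gamma$.

(a) Any move along $z$ satisfies $Q^+/Q\ge|z_\perp|^2/|z|^2$. Thus $\log(Q/Q^+)\le g^2/|z_\perp|^2$, whose mean is $\gamma/(d-3)$.

(b) Put $c=e_1\cdot e_2$. The decomposition of $z$ gives

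$$\mathbb E[r_1r_2]=\gamma c,\qquad \mathbb E[r_1^2r_2^2]\le3\gamma|e_1|^2|e_2|^2,\qquad \mathbb E[r_a^2|z|^2]\le(d+2)\,\mathbb Er_a^2.$$

Since $\Delta|e_a|^2=-2\alpha r_a^2+\alpha^2r_a^2|z|^2$ and only one error changes at a time, $|e_1|^2|e_2|^2$ is a supermartingale.

Let $P_n=\prod_{j<n}(1-\eta_j\gamma/d)$, so that $P_n\ge e^{-2\gamma n/d}=e^{-4\gamma t}$. Since $\Delta c=-\alpha r_1r_2$, the process $Z_n=c_n/P_n$ is a martingale. Also $Q_n\ge2e^{-4\gamma t}|Z_n|$, which proves the bound in expectation. Moreover,

$$\operatorname{Var}Z_n\le\frac{12\gamma}{d^2}\frac{c_0^2}{\rho_0^2}\sum_{j=1}^ne^{4\gamma j/d}\le\frac{12\gamma}{d^2}\Big(1+\frac d{4\gamma}\Big)\frac{c_0^2}{\rho_0^2}e^{8\gamma t}\le\frac{4c_0^2}{d\rho_0^2}e^{8\gamma t}.$$

Kolmogorov's maximal inequality, at deviation $|c_0|/2$, finishes the proof. ∎

### A.2 Proof of Theorem 2

We show that $\Psi=\log Q-\lambda\log\det R$ drifts downward at the clean rate. When the errors are nearly orthogonal, the first term falls. When they are aligned, the second term compensates, by the following inequality.

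**Lemma 1** *Let $R$ be positive definite, with $M\times M$ blocks of size $m$ and $R_{aa}=I$. Put $K=R^{-1}$, $\Omega=\|R-I\|_F^2$ and $X_{ab}=\operatorname{tr}[K_{aa}(I-R_{ab}R_{ba})]$. Then $X_{ab}\ge m$ for $a\ne b$, and*

$$\sum_{a\ne b}X_{ab}\ge mM(M-1)+\frac{M-2}{M}\,\Omega.$$

*Proof.* The Schur complement formula states that

$$x_a^\top K_{aa}^{-1}x_a=\min\{y^\top Ry:\ y_a=x_a\}.\tag{2}$$

Restricting $y$ to blocks $a,b$ gives $K_{aa}^{-1}\preceq I-R_{ab}R_{ba}$, so $X_{ab}\ge m$.

Let $D$ be the block diagonal part of $K$, and let $L=MI-R$. Since $\sum_{b\ne a}(I-R_{ab}R_{ba})=(RL)_{aa}$ and $R+L=MI$,

$$M\sum_{a\ne b}X_{ab}=\operatorname{tr}(DRL^2)+\operatorname{tr}(DR^2L).\tag{3}$$

Let $P_a$ project onto block $a$. Taking $y=LP_ax/(M-1)$ in (2) gives $(RL^2)_{aa}\succeq(M-1)^2K_{aa}^{-1}$. The first trace in (3) is therefore at least $mM(M-1)^2$.

Next take $y=P_a(x+f)-f$ in (2), for any vector $f$, and sum over $a$. With $B=I+(M-2)R$, this gives

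$$x^\top D^{-1}x\le|x|^2+2f^\top(I-R)x+f^\top Bf.$$

Minimizing over $f$ yields $D^{-1}\preceq I-(R-I)^2B^{-1}=RLB^{-1}$. Thus $L\succ0$ and $D\succeq B(RL)^{-1}$. The second trace in (3) is at least $\operatorname{tr}(BR)=mM(M-1)+(M-2)\Omega$. Add the two bounds. ∎

Fix the pair $(a,b)$. Let $\mathcal S$ be the span of all rows of all errors. Let $Y$ be the squared norm of the projection of $z$ onto $\mathcal S$, and put $S=|z|^2-Y$. After selection, $S$ is still $\chi^2_{d-Mm}$ and is independent of that projection and of $\xi$.

Write $\mathbb E_{\rm s}$ for expectation given selection, and $\mathbb E_{\rm n}$ for expectation given selection and $\xi=0$. Constants below may depend on $M,m,\eta$ and the order of a moment, but never on $\beta$.

**Lemma 2** *Put $\sigma=\|E_b\|_F^2$ and $H=1+Y+|\xi|^2/\sigma$. For each $j$, we have $\mathbb E_{\rm n}Y^j\le C$ and $\mathbb E_{\rm s}[H^j1_{\xi\ne0}]\le C\ell(Q)$.*

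*Proof.* Let $P_0=\mathbb P(|E_bz|\le\tau_b)$, so that $\beta\ge(1-\epsilon)P_0$. On $\mathcal S$, the standard Gaussian density times $(1+Y)^j$ is at most a constant times the $N(0,2I)$ density. By Anderson (1955), translating a symmetric convex set cannot increase its centered Gaussian measure. Hence, for every fixed $\xi$,

$$\mathbb E_z\big[(1+Y)^j1_{|E_bz-\xi|\le\tau_b}\big]\le C\,\mathbb P(|\sqrt2E_bz|\le\tau_b)\le CP_0.\tag{4}$$

Taking $\xi=0$ proves the first claim.

Put $h=\tau_b/\sqrt\sigma$, $G=1+\sqrt Y+h$ and $\omega=1_{\xi\ne0}\min(1,\sqrt\sigma/|\xi|)$. Then $\|\omega\|_2\le(1-\epsilon)\ell(Q)$. Let $\mathcal A$ be the event that an observation is anomalous and selected. On $\mathcal A$ we have $|\xi|\le G\sqrt\sigma$, so $H^j\le CG^{2j+1}\omega$.

If $h\le2$, condition on $\xi$, apply (4), and divide by $\beta$.

If $h>2$, then $P_0\ge3/4$ by Markov's inequality. Since $\beta\le1-\epsilon$,

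$$\mathbb P(\mathcal A)=\beta-(1-\epsilon)P_0\le1-P_0\le\mathbb P(Y>h^2).$$

It follows that $\mathbb E[G^{4j+2}1_{\mathcal A}]\le C$. Apply Cauchy–Schwarz and divide by $\beta$. ∎

Define $p\in\mathbb R^m$ by $r_a=E_aU_ap$. For a normal sample, $p=U_a^\top z$. Let $V$ be the $d\times m$ matrix with columns in $\mathcal S$ such that $V^\top U_a=I$ and $V^\top U_{a'}=0$ for $a'\ne a$. Then $V^\top V=K_{aa}$. The vector $v=(V-U_a)p$ is orthogonal to $U_ap$, so $|Vp|^2=|v|^2+|p|^2$.

**Lemma 3** *For any sample with $S>0$, the rows remain linearly independent and $\det R^+/\det R=N/N'$. Here $N=(1-\alpha z\cdot Vp)^2+\alpha^2|Vp|^2S$, and*

$$N-N'\ge\alpha^2S|v|^2-2\alpha\,v\cdot z-\alpha^2|p|^2Y,\qquad \frac1N\le1+\frac YS,\qquad\frac{N'}N\le\Big(1+\frac YS\Big)^2.$$

*Proof.* Let $B$ have full row rank and let $w$ lie in its row space $\mathcal T$. Replacing $B$ by $B-\alpha(Bw)z^\top$ multiplies $\det BB^\top$ by

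$$(1-\alpha w\cdot z)^2+\alpha^2|w|^2\operatorname{dist}(z,\mathcal T)^2.$$

To check this, pass to orthonormal rows with the first parallel to $w$. Only that row changes.

Now $\det R$ is the Gram determinant of all rows divided by the $M$ individual Gram determinants. Apply the formula to all rows with $w=Vp$, and to $E_a$ with $w=U_ap$. This gives $N$ and a positive factor

$$N'\le1-2\alpha z\cdot U_ap+\alpha^2|p|^2(S+Y),$$

and the first inequality follows.

Cauchy–Schwarz gives $1=(1-\alpha z\cdot Vp)+\alpha z\cdot Vp\le\sqrt{N(1+Y/S)}$, which is the second. The third follows from these two, together with $\alpha^2S|v|^2-2\alpha v\cdot z\ge-Y/S$ and $N\ge\alpha^2|p|^2S$. ∎

Define the truncated gain

$$J=\min\{d(1-N'/N),\,d^{1/4}\}.$$

Then $\Delta\log\det R\ge J/d$, and

$$J\ge-d\big((1+Y/S)^2-1\big).\tag{5}$$

**Lemma 4** *Put $\Phi_{ab}=\eta^2(X_{ab}-m)-\eta(2-\eta)\|R_{ab}\|_F^2$ and $K_0=5mM^2$. For large $d$,*

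$$\mathbb E_{\rm n}J\ge\min(\Phi_{ab},K_0)-Cd^{-1/2}.$$

*Proof.* Here $v=Tz$ with $T=(V-U_a)U_a^\top$. Put $F=\eta^2|v|^2-2\eta\,v\cdot z$ and $\Pi=U_bU_b^\top$. The vectors $\Pi z$ and $(I-\Pi)z$ are independent, and the second is standard Gaussian on its subspace.

Since $\Pi V=0$, the part $\Pi z$ contributes $\eta^2|T\Pi z|^2+2\eta|U_a^\top\Pi z|^2\ge0$ to $F$. For the other part,

$$\|T(I-\Pi)\|_F^2=X_{ab}-m+\|R_{ab}\|_F^2,\qquad\operatorname{tr}T(I-\Pi)=\|R_{ab}\|_F^2.$$

Cross terms have mean zero, so $\mathbb E_{\rm n}F\ge\Phi_{ab}$.

By Lemma 3, $J\ge\min(F_1/N,d^{1/4})$, where

$$F_1=\eta^2(S/d)|v|^2-2\eta\,v\cdot z-\eta^2Y^2/d.$$

The law of a selected normal code is log-concave. Borell's lemma (Borell, 1974) bounds each $L^j$ norm of a seminorm under such a law by $C_j$ times its $L^1$ norm. Put $\Lambda=\mathbb E_{\rm n}|v|^2$, and let $\Lambda_0$ be a large constant.

Suppose $\Lambda>\Lambda_0$. By Paley–Zygmund and Lemma 2, with probability at least $c_1$ we have $|v|^2\ge\Lambda_0/2$, $Y\le C_1$ and $S/d\in[1/2,2]$. The constants $c_1,C_1$ do not depend on $\Lambda_0$. On this event, taking first $\Lambda_0$ and then $d$ large,

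$$F_1\ge|v|^2/4,\qquad N\le3+24|v|^2/d,\qquad\text{and so}\quad J\ge\Lambda_0/25.$$

With (5), this gives $\mathbb E_{\rm n}J\ge c_1\Lambda_0/25-C$. Fix $\Lambda_0$ so that this exceeds $K_0$.

Suppose $\Lambda\le\Lambda_0$. Then $|v|$, $Y$ and $1/N$ have bounded moments of each fixed order. Both $S/d-1$ and $N-1$ are $O(d^{-1/2})$ in each fixed $L^j$. Hence $\mathbb E_{\rm n}|F_1/N-F|\le Cd^{-1/2}$. Truncation costs at most $d^{-1/2}\mathbb E_{\rm n}|F|^3\le Cd^{-1/2}$. ∎

*Completion of the proof.* Consider a state with $Q\le\bar Q$. Taking $C\ge1$ in the theorem ensures $\ell(Q)\le1$. We have

$$\Delta Q=-2\alpha\,r_a\cdot E_az+\alpha^2|r_a|^2(Y+S).$$

For normal samples, $\mathbb E_{\rm n}|r_a|^2\ge\|E_a(I-\Pi)\|_F^2\ge(1-\Omega)\|E_a\|_F^2$. For all samples, $d|\Delta Q|/Q\le CH(1+|z|^2/d)$. Lemma 2, Lemma 4 and (5) therefore give

$$d\,\mathbb E_{\rm s}\frac{\Delta Q}Q\le-\eta(2-\eta)(1-\Omega)\frac{\|E_a\|_F^2}{Q}+C\big(\ell(Q)+d^{-1}\big),$$

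$$\mathbb E_{\rm s}J\ge\min(\Phi_{ab},K_0)-C\big(\ell(Q)+d^{-1/2}\big).$$

By Lemma 1, $\sum_{a\ne b}\Phi_{ab}\ge2\eta(\eta/\eta_M-1)\Omega$. The same bound holds after truncating each term at $K_0$. Indeed, every term is at least $-m$, so one truncated term makes the sum at least $4mM^2\ge4\Omega$.

Put $D_n=\Delta Q/Q-\lambda J/d$, so that $\Delta\Psi\le D_n$. Average over the pairs. The choice of $\lambda$ cancels the terms in $\Omega$, leaving

$$Md\;\mathbb ED_n\le-\eta(2-\eta)+C\big(\ell(Q_n)+d^{-1/2}\big),\qquad\mathbb ED_n^2\le Cd^{-3/2}.\tag{6}$$

Let $Z_n$ be the sum of the centered $D_j$ for $j<n$, stopped when $Q$ first exceeds $\bar Q$. The Hájek–Rényi inequality for martingales gives

$$\mathbb P\big(\exists n:Z_n\ge1+d^{-1/4}t\big)\le\sum_{n\ge1}\frac{Cd^{-3/2}}{(1+n/(Md^{5/4}))^2}\le Cd^{-1/4}.$$

Outside this event, $\log Q_n\le\Psi_n\le\Psi_0+1-\mu t=\log\bar Q-\mu t$, up to and including the stopping time. So the process never stops, and $Q_n\to0$. Then $\ell(Q_n)\to0$, and summing (6) again gives (1). ∎

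### A.3 Proof of Theorem 3

**The limit.** Put $g=z\cdot e_b/|e_b|$, $\zeta=\xi/|e_b|$ and $h=\tau_b/|e_b|$. Selection means $|g-\zeta|\le h$. Define

$$\nu=\mathbb E_{\rm s}g^2,\qquad\chi=\mathbb E_{\rm s}[g(g-\zeta)],\qquad\gamma=\mathbb E_{\rm s}(g-\zeta)^2.$$

These are smooth functions of $|e_b|^2>0$, by the implicit function theorem. They are bounded for fixed $\beta$: we have $\nu\le1/\beta$, and $\gamma\le1$ because $\beta\le1-\epsilon$.

Given $\zeta$ and selection, the mean of $g$ lies between $0$ and $\zeta$. Also $(1-\epsilon)\mathbb P(|g|\le h)\le\beta$, so $h\le h_0$. Hence

$$\chi\le\nu,\qquad\chi\le\gamma\le h_0^2.\tag{7}$$

With $k=e_a\cdot e_b/|e_b|^2$, decomposing $z$ along $e_b$ gives

$$\mathbb E_{\rm s}[r_az]=e_a-ke_b+\big(\chi-(1-k)\nu\big)e_b,$$

$$\mathbb E_{\rm s}r_a^2=|e_a-ke_b|^2+|e_b|^2\big(\gamma-2(1-k)\chi+(1-k)^2\nu\big).$$

The Gram matrix of the errors is a Markov chain. Its mean increment is $1/(Md)$ times a locally Lipschitz vector field, up to $O(d^{-2})$. Its increments have second moment $O(d^{-2})$, locally uniformly. Such a chain follows the corresponding differential equation in probability on bounded time intervals (Darling & Norris, 2008).

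By symmetry and uniqueness, the solution has a common diagonal entry $q$ and a common off-diagonal entry $c$, with $q(0)=1+s_0$ and $c(0)=1$. Put $s=q-c$ and $x=s/q$. When one member of a pair is updated, the selector is outside the pair with probability $\theta$. Substitution gives

$$\frac{\dot q}{\eta q}=x\big[2(\eta-2+\nu)+(2-\eta)(1-\nu)x\big]+\eta\gamma-2\chi-2(\eta-1)x\chi,\tag{8}$$

$$\frac{\dot c}{\eta q}=2x\big[\nu-\theta+\theta(1-\nu)x\big]-2\chi(1-\theta x),\tag{9}$$

$$\frac{\dot s}{\eta q}=x\big[2(\eta-\eta_M)+(2-\eta-2\theta)(1-\nu)x-2(\eta-1+\theta)\chi\big]+\eta\gamma.\tag{10}$$

At $c=0$, the right side of (9) equals $2(1-\theta)(\nu-\chi)\ge0$. At $s=0$, the right side of (10) is nonnegative. So $x$ stays in $(0,1)$. Then $\dot q/q$ is bounded, and the solution exists for all time.

**(a)** The function $\Gamma(\nu)=(2-\eta)(1+\nu/\theta)-2\nu$ is decreasing, and the hypothesis says that $\Gamma(\nu_{\bar\epsilon})>0$. Choose $\bar\nu>\nu_{\bar\epsilon}$ with $\Gamma(\bar\nu)>0$. The maximum of $(g^2-\bar\nu)e^{-g^2/2}$ is $2e^{-1-\bar\nu/2}$. Therefore

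$$\beta(\nu-\bar\nu)\le\frac{2h}{\sqrt{2\pi}}\Big[(1-\epsilon)\big(h^2-\bar\nu e^{-h^2/2}\big)+2\epsilon e^{-1-\bar\nu/2}\Big].$$

For small $\beta$ this is negative, uniformly in $q$ and in the anomaly law. Thus $\nu\le\bar\nu$, and $\gamma,|\chi|=O(\beta)$.

Equations (8) and (10) now give

$$\frac{d}{dt}\log x\ge2\eta(\eta-\eta_M)-C(x+\beta).$$

Hence, for small $\beta$, there is a constant $x_1>0$ such that $x\ge x_1$ after a time independent of $\beta$ and of the anomaly law.

Put $I=q-\frac{2-\eta}{2\theta}c$, which lies in $[q/2,q]$. The $x^2$ terms of (8) and (9) cancel in $\dot I$, giving

$$\frac{\dot I}{\eta q}=-\Gamma(\nu)x+O(\beta).$$

For small enough $\beta_0$, this proves $q(t)\le Ae^{-\kappa t}$.

In the limit, $\det R=x^{M-1}\big(1+(M-1)(1-x)\big)\ge x^{M-1}$. So at a sufficiently large fixed time, $Q(\det R)^{-\lambda}$ is as small as we wish, with probability tending to one. Theorem 2, started at that time, gives (1).

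**(b)** Here $\nu=\chi=\gamma=\gamma_\beta$. By (8) and (10),

$$\dot x=2\eta(\eta-\eta_M)x+O(x^2+\gamma).$$

If $x(0)$ and $\gamma$ are small, then $x$ stays small and $\limsup x\le C\gamma$. Equation (8) gives $\dot q/q\ge-C(x+\gamma)$, and $\gamma\le\beta^2$.

**(c)** Let every anomaly have $\xi=\zeta_*$. At $q=1$, as $\beta\to0$,

$$\nu\to\nu_*=\frac{\epsilon\zeta_*^2e^{-\zeta_*^2/2}}{1-\epsilon+\epsilon e^{-\zeta_*^2/2}},\qquad\frac\chi\gamma\to1-\nu_*.$$

The second limit follows by expanding $ge^{-g^2/2}$ to first order around $g=\zeta$.

The value $\nu_*$ is $0$ at $\zeta_*=0$, and it is $\nu_\epsilon>\theta$ at $\zeta_*^2=\nu_\epsilon+2$. Choose $\zeta_*$ so that $\theta<\nu_*<1$. Then $\eta-2+\nu_*>0$ and $\eta>2(1-\nu_*)$. For small $\beta$, the right side of (8) is therefore positive at $q=1$ for every $x\in[0,1]$. Since $q(0)>1$, the solution never falls below $1$.

**(d)** With $\theta=0$, (9) and (7) give $\dot c=2\eta\big(s(\nu-\chi)-\chi c\big)\ge-2\eta h_0^2c$. Finally, $q\ge c$. ∎

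**The rates in Section 4.** For a pair on clean data, (8) and (9) become

$$\dot c=-2\eta\gamma c,\qquad\frac d{dt}q^2=-2\eta(2-\eta)\big(q^2-(1-\gamma)c^2\big).$$

The rate is $\min\{2\eta\gamma,\eta(2-\eta)\}$. When $\gamma\le1/2$, it is largest at $\eta=2-2\gamma$. For one autoencoder, the moment formulas with $a=b$ give $\dot q=-\eta(2-\eta)\gamma q$.

### A.4 Proof of Theorem 4

We use three published facts. Marginals of $z$ are again isotropic and log-concave.

1. In fixed dimension, isotropic log-concave densities satisfy $c\,1_{|y|\le c}\le f(y)\le Ce^{-c|y|}$ (Lovász & Vempala, 2007; Kim & Samworth, 2016).
2. If such densities converge weakly, the limit has a log-concave density $f$, and they converge uniformly on closed sets of continuity points of $f$ (Schuhmacher et al., 2011).
3. $\mathbb P\big(\,||z|-\sqrt d|\ge u\sqrt d\,\big)\le Ce^{-c\sqrt d\min(u^3,u)}$ (Guédon & Milman, 2011).

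Keep the notation $Y,S,H$, and assume $\epsilon\le1/4$. Put $u_a=e_a/|e_a|$, $\rho_{ab}=u_a\cdot u_b$ and $h_b=\tau_b/|e_b|$.

Chebyshev's inequality gives $h_b\le2$, and Fact 1 then gives $h_b\asymp\beta$. Fact 1 also bounds the integral of $(1+Y)^j$ over any slab $|u_b\cdot z-\zeta|\le h_b$ by $Ch_b$. Together with its lower bound near the origin, this yields

$$\mathbb E_{\rm n}Y^j\le C,\qquad\mathbb E_{\rm s}[H^j1_{\xi\ne0}]\le C\epsilon,\qquad\mathbb E_{\rm n}(u_a\cdot z)^2\ge c(1-\rho_{ab}^2).\tag{11}$$

Each fixed positive or negative moment of $S/d$ is at most polynomial in $d$. For negative moments, apply Fact 1 to a marginal of large fixed dimension. Selection conditions on events of probability at least $c/d$. So Fact 3, with $u=d^{-1/10}$, shows that $(S/d)^j\to1$ in $L^2$ for every integer $j$, uniformly under both selected laws. Borell's lemma and Cauchy–Schwarz now give

$$d\,\mathbb E_{\rm n}\Delta Q=-\big(\eta(2-\eta)+o(1)\big)\,\mathbb E_{\rm n}r_a^2.\tag{12}$$

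**(a)** By (12), $\mathbb EQ_n\le Q_0$, and the expected sum of $r_a^2$ over all updates is at most $CdQ_0$. Also $r_b^2\le C\beta^2Q$. Since $\Delta c=-\alpha r_ar_b$, Cauchy–Schwarz gives

$$\mathbb E|c_n-c_0|\le\frac Cd\sqrt{dQ_0}\sqrt{n\beta^2Q_0}\le C\beta\sqrt t\,Q_0.$$

**(b)** Put $\mathcal D=\sum_{a<a'}(1-\rho_{aa'}^2)$, and now let

$$J=\min\{d(1-\mathcal D/\mathcal D^+),\,d^{1/4}\},$$

so that $\Delta\log\mathcal D\ge J/d$. Lemma 3, applied to each pair of errors, shows that (5) still holds. Hence the negative part of $J$ is bounded in $L^2$.

*Claim.* There are $\mathcal D_0,c>0$ such that $\sum_{a\ne b}\mathbb E_{\rm n}J\ge c$ whenever $\mathcal D\le\mathcal D_0$ and $d$ is large.

Suppose not, and take a sequence with $d\to\infty$ and $\mathcal D\to0$ along which the sums have limit superior at most zero. Identify $\mathcal S$ with $\mathbb R^M$. The signs of the errors do not matter for normal samples. After flipping signs and passing to a subsequence, we may assume:

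- All $u_a$ converge to one vector $u$.
- $(u_a-u_1)/\sqrt{\mathcal D}\to x_a\in u^\perp$, where the $x_a$ are not all equal.
- $h_b/\sqrt{\mathcal D}\to L_b\in[0,\infty]$ for every $b$.
- The marginal densities on $\mathcal S$ converge weakly to a density $f$.

Put $T_a=u_a\cdot z/\sqrt{\mathcal D}$. With probability tending to one, $\alpha|z|^2\le2$, so the update does not increase $|e_a|$. On this event, expanding the squared distance from $e_a^+$ to the line of each $u_{a'}$ gives $\mathcal D^+/\mathcal D\ge1+F/d$, where

$$F=\sum_{a'\ne a}\Big[\eta^2T_a^2\,S/d-2\eta T_a(T_a-\rho_{aa'}T_{a'})\Big].$$

The differences $T_a-T_{a'}$ are tight, and $(1-\rho_{aa'})T_{a'}\to0$ in probability.

If some $L_b=\infty$, then $|T_b|\to\infty$ in probability under selection by $b$, because $u_b\cdot z/h_b$ has bounded density. Then $F\to\infty$ and $\mathbb E_{\rm n}J\to\infty$. The other terms of the sum are bounded below, which is a contradiction.

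Otherwise every $h_b\to0$. Since $0$ is interior to the support of $f$, almost every point of $u^\perp$ is a continuity point of $f$. By Facts 1 and 2 and dominated convergence, $(u_b\cdot z/h_b,\ z_{\mathcal S})$ converges in law to an independent pair $(\omega,\tilde z)$. Here $\omega$ is uniform on $[-1,1]$, and $\tilde z$ has density proportional to $f$ on $u^\perp$. This limit is the same for every $b$.

Put $y_a=x_a\cdot\tilde z$, so that $T_a\to L_b\omega+y_a-y_b$ jointly in law. Terms linear in $\omega$ have mean zero, and the quadratic ones are nonnegative. Fatou's lemma gives

$$\begin{aligned}\liminf\sum_{a\ne b}\mathbb E_{\rm n}J&\ge\mathbb E\sum_{a\ne b}\sum_{a'\ne a}\big[\eta^2(y_a-y_b)^2-2\eta(y_a-y_b)(y_a-y_{a'})\big]\\&=2\eta M\big((M-1)\eta-M\big)\,\mathbb E\sum_a(y_a-\bar y)^2>0.\end{aligned}$$

This contradiction proves the claim.

The quantity $\sqrt{1-\rho_{ab}^2}$ is a metric on lines, so $\sum_b(1-\rho_{ab}^2)\ge c\mathcal D$ for every $a$. By (11) and Cauchy–Schwarz, anomalies change our drift bounds by at most $C\sqrt\epsilon$. Averaging over pairs, for $\lambda_1\in(0,1)$,

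$$d\,\mathbb E\Big[\frac{\Delta Q}Q-\frac{\lambda_1J}d\Big]\le-c\mathcal D-c\lambda_1\,1_{\mathcal D\le\mathcal D_0}+C\lambda_1\,1_{\mathcal D>\mathcal D_0}+C\sqrt\epsilon.$$

Choose $\lambda_1$ and then $\epsilon_0$ small, so that the right side is at most a negative constant in every state. The bracket has bounded second moment and dominates the increment of $\log Q-\lambda_1\log\mathcal D$. The strong law for martingales, together with $\mathcal D\le M^2$, proves (b). ∎
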